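# Hidden Sublattices in Parametric Optimization: A Decomposition of Supermodular Linear Programs and a Local Converse for Smooth Constraints

Claude

*Autonomous unpublished manuscript*

Topkis's theorem derives the supermodularity of an optimal value from a sublattice constraint. Chen, Long and Qi found a weaker matrix condition that is necessary and sufficient when all linear objectives and right-hand sides are allowed. We prove a decomposition theorem for the matrices that satisfy it. After a linear change of decision variables, the program splits into blocks. Each block satisfies the same condition and involves the shared variables and parameters through at most two linear forms. Topkis's theorem joins the blocks, and the optimal shared variables increase with the parameters.

Call a group of constraints a bottleneck if it has variables of its own and meets the rest of the model in at most two dimensions. Without bottlenecks, the condition holds exactly for systems that are sublattices in suitable linear coordinates, and it can be tested with polynomially many arithmetic operations. We also prove a local result for smooth constraints with two-sided bounds, near a point where the Jacobian has full rank in the decisions, no zero row and no bottleneck. There, the sets of feasible parameters are sublattices for all bounds if and only if a smooth change of decision variables makes all the feasible sets sublattices. We apply the results to assemble-to-order systems.

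*Key words:* supermodularity, parametric optimization, change of variables, generalized networks, assemble-to-order

## 1. Introduction

Many proofs of complementarity and of monotone optimal policies concern a problem of the form

$$g(t)=\max\{f(x,t):(x,t)\in\mathcal S\},\qquad x\in\mathbb R^n,\ t\in\mathbb R^d. \tag{1}$$

Let $\Pi_{\mathcal T}\mathcal S$ be the set of feasible parameters. Throughout, the supermodularity of $g$ includes the requirement that this set be a sublattice. The standard tool is the following.

**Theorem 1** (Theorems 2.7.6 and 2.8.2, Topkis 1998) *Let $\mathcal S$ be a sublattice, let $f$ be supermodular on $\mathcal S$, and let the maxima in (1) be attained. Then $g$ is supermodular, and the set of optimal solutions increases with $t$ in the strong set order.*

Consider the polyhedra $\mathcal S_c=\{(x,t):Ax+Bt\le c\}$ with $m$ rows. We assume $\operatorname{rank}A=n$, since directions that enter no constraint can be removed. These polyhedra are sublattices for all $c$ exactly when $(A|B)$ is a *lattice-matrix*, meaning that each row has at most one positive and at most one negative entry. Many useful models fail this requirement, and Chen et al. (2021) identified its exact replacement for linear objectives.

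**Definition 1** The pair $(A,B)$ is *admissible* if $B-AA_P^{-1}B_P$ is a lattice-matrix for every set $P$ of rows with $A_P$ invertible.

**Theorem 2** (Theorems 10–12, Chen et al. 2021) *The function $g(t)=\max\{r^Tx:(x,t)\in\mathcal S_c\}$ is supermodular for all $r,c$ for which it is finite on $\Pi_{\mathcal T}\mathcal S_c$ if and only if $(A,B)$ is admissible.*

This criterion does not say what admissible systems look like, and it names no decisions that are monotone. It also involves exponentially many submatrices. Chen et al. ask whether it can be checked in polynomial time, and Zhou et al. (2026) identify its cost as an obstacle to applications.

Behind these issues is a basic question: how much complementarity lies beyond sublattice constraints? We show that, in the right coordinates, all that lies beyond them is confined to blocks that meet the rest of the model in at most two dimensions. Table 1 summarizes the results.

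| Constraints | Hypothesis | Conclusion | Result |
|---|---|---|---|
| Linear | Admissible | Blocks attached in at most two dimensions; monotone shared variables | Theorem 3, Corollary 1 |
| Linear, no bottleneck | Admissible | Lattice-matrix in essentially unique coordinates | Theorem 4 |
| Linear | None | Polynomial reduction of the test to the blocks | Theorem 5 |
| Smooth, regular point, no bottleneck | Feasible parameters form a sublattice for all bounds | Sublattice constraints in local coordinates | Theorem 6 |

*Table 1. Summary of the results.*

Gale and Politof (1981) and Granot and Veinott (1985) derive complementarity from network structure, and our results go in the opposite direction. Chen et al. (2013) give a nonlattice preservation theorem for two parameters. Theorem 3 shows that, for linear objectives, two dimensions are indeed special. Bixby and Cunningham (1980) find changes of variables that reveal a pure network in a linear program.

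The closest earlier work is in matroid theory. Admissibility implies that no minimal linear dependence among the rows and the parameters contains three parameters. Seymour (1986) characterized this situation for binary matroids. Geelen et al. (2026) treat an independent set of at least four elements in a vertically 5-connected represented matroid. If no circuit contains three of these elements, they obtain a representation in which these elements are unit vectors and every vector has at most two nonzeros. Without the connectivity assumption, their description has pieces attached in up to three dimensions.

For admissible systems, Theorem 3 also covers three parameters, lowers the dimension of attachment to the best possible value of two, and supplies the signs that a sublattice needs. Example 2 shows that the sign condition is essential for this. Our proof does not use their theorem, and Theorem 6 takes the conclusion beyond linear systems.

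Section 2 treats polyhedral constraints and Section 3 smooth constraints. Section 4 discusses assemble-to-order (ATO) systems, and Section 5 concludes. The proofs are in the appendix.

**Notation and convention:** For a set $I$ of rows, $I^c$ is its complement and $A_I$ is the corresponding submatrix. A *change of decision variables* is an invertible map of $(x,t)$ that leaves $t$ unchanged; the new decisions may depend on both $x$ and $t$. Vectors of variables may be empty. A system without decisions is admissible when $B$ is a lattice-matrix.

## 2. Main Results for Polyhedral Constraints

We begin with the decomposition, which needs no assumption beyond $\operatorname{rank}A=n$.

**Theorem 3** *The pair $(A,B)$ is admissible if and only if there are a linear change of decision variables $(x,t)\mapsto(w_1,\dots,w_k,u,t)$ and a partition of the rows such that, with $s=(u,t)$, the constraints become*

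$$A_jw_j+B_js\le c_j,\qquad j=1,\dots,k, \tag{2}$$

*and the following hold for each $j$.*

1. *The pair $(A_j,B_j)$ is admissible.*
2. *$B_j$ has rank at most two and at most three nonzero columns. If it has three, then $B_js$ depends only on the differences among three positively rescaled coordinates of $s$.*

For $d\le2$ the whole system may be a single block. If $\operatorname{rank}(A|B)\ge n+3$, it cannot be. In that case the system either separates into independent programs or has shared variables $u$, which need not be visible in the original formulation.

**Corollary 1** *Let $(A,B)$ be admissible, and let $r,c$ give a feasible program with finite values. In the coordinates of Theorem 3,*

$$g(t)=\max_u\Big\{\ell(u,t)+\sum_j\varphi_j(u,t)\Big\},$$

*where $\ell$ is linear and each $\varphi_j$ is a concave supermodular function of at most three coordinates. The set of optimal $u$ increases with $t$ in the strong set order. The coordinates do not depend on $r$ or $c$.*

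The next definition isolates the only obstacle to a complete lattice representation.

**Definition 2** A set $I$ of rows is a *bottleneck* if

$$\operatorname{rank}A_{I^c}<n\quad\text{and}\quad\operatorname{rank}(A|B)_I+\operatorname{rank}A_{I^c}\le n+2.$$

It *encloses* $n-\operatorname{rank}A_{I^c}$ variables.

In suitable coordinates, the enclosed variables occur only in the rows $I$, and these rows involve everything else through at most two linear forms.

**Theorem 4** *Suppose there is no bottleneck. Then $(A,B)$ is admissible if and only if a linear change of decision variables turns $(A|B)$ into a lattice-matrix. The new decision variables are unique up to order and positive scaling.*

The dual of a program with a lattice-matrix is a network flow problem with positive gains. Thus, without bottlenecks, complementarity for all data forces a generalized network. Two examples show the limits of these statements.

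**Example 1.** The rows $x$, $x+t_1-2t_2$ and $x+3t_1-3t_2$ are admissible. If the single decision could be made a shared variable, each row would involve at most one parameter. The difference of some two rows would then involve at most one parameter, which is false. So the system is one block with $\operatorname{rank}B_1=2$, and the bound in Theorem 3 is sharp.

**Example 2.** The rows $x$, $x+t_1+t_2$, $x+t_1+t_3$ and $x+t_2+t_3$ have no bottleneck. Eliminating $x$ always leaves two parameters in a row, but sometimes with equal signs. By the argument of Example 1, no change of decision variables leaves at most two variables in every row. Hence the analogues of Theorems 3 and 4 that ignore signs are false.

The decomposition can be found without enumerating submatrices.

**Theorem 5** *With polynomially many arithmetic operations and comparisons, one can either conclude that $(A,B)$ is not admissible or compute a form (2) with every $\operatorname{rank}B_j\le2$, such that $(A,B)$ is admissible if and only if every $(A_j,B_j)$ is. If each bottleneck encloses at most $\kappa$ variables, admissibility can be decided with $m^{\kappa}\operatorname{poly}(m,d)$ operations. In particular, the test is polynomial when there is no bottleneck.*

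## 3. Main Results for Smooth Constraints

Let $h=(h_1,\dots,h_m)$ be $C^\infty$ near $p_0\in\mathbb R^n\times\mathbb R^d$, with Jacobian $(A(p)|B(p))$. For an open neighborhood $\Omega$ of $p_0$ and bounds $b,c\in[-\infty,\infty]^m$, let

$$\mathcal S_{b,c}=\{p\in\Omega:b\le h(p)\le c\}.$$

**Theorem 6** *Suppose that $\operatorname{rank}A(p_0)=n$ and that the Jacobian at $p_0$ has no zero row and no bottleneck. The following statements are equivalent.*

- **S1.** *For some $\Omega$, the set $\Pi_{\mathcal T}\mathcal S_{b,c}$ is a sublattice for all $b,c$.*
- **S2.** *The pair $(A(p),B(p))$ is admissible for all $p$ near $p_0$.*
- **S3.** *There is a diffeomorphism $(x,t)\mapsto(u(x,t),t)$ from some $\Omega$ onto an open box that maps every $\mathcal S_{b,c}$ onto a sublattice.*

Statement S1 is a very weak form of preservation. It holds as soon as one objective, even $f=0$, has a supermodular value for all bounds. Statement S3 is the constraint hypothesis of Theorem 1. Under the stated assumptions, that hypothesis is therefore locally necessary up to a change of decision variables. No convexity is required.

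Theorem 4 supplies lattice directions at each point, but such directions need not in general be differentials of coordinates. The proof shows that three disjoint paths from each direction to the parameters make it integrable.

## 4. An Application on ATO Systems

In the ATO model of Chen et al. (2021), the sales vector $v$ lies between zero and the demand and satisfies $a_i^Tv\le y_i$ for each component $i$. Here $a_i\ge0$ is a row of the bill of materials and $y_i$ is the inventory.

Call a set $J$ of components *complementary* if the optimal profit is supermodular in $(y_i)_{i\in J}$ for all nonnegative demands, prices, costs and other inventories. By their Theorem 14 and its proof, this holds exactly when the following rows are admissible:

$$\pm v_j\ \ (\text{all }j),\qquad a_i^Tv-y_i\ \ (i\in J),\qquad a_i^Tv\ \ (i\notin J). \tag{3}$$

**Corollary 2** *Suppose (3) has no bottleneck. Then $J$ is complementary if and only if there are coordinates $u=Mv$, with $M$ invertible, such that*

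1. *the usage of each component in $J$ is a nonnegative multiple of one coordinate;*
2. *the sales of each product and the usage of each other component have the form $\alpha u_k-\beta u_l$ with $\alpha,\beta\ge0$.*

*These conditions are sufficient whether or not there is a bottleneck.*

We give two families of such systems.

- **Interval systems.** Each component is used once by each product in a set of consecutive products, and the sets for the components in $J$ start at product 1. Take $u_k=v_1+\dots+v_k$.
- **Cyclic systems.** There are $n$ products and $n$ components, with $a_{ij}=\rho>1$ for $j\ge i$ and $a_{ij}=1$ otherwise. Take $u_i=a_i^Tv$. Then $(\rho-1)v_i=u_i-u_{i+1}$ for $i<n$, and $(\rho-1)v_n=u_n-u_1/\rho$. All components are complementary, although no two products use them in the same proportions.

In both families the optimal $u$ increases with the inventories in $J$.

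## 5. Conclusion

Linear programs that are supermodular for all data are assembled by Topkis's theorem from blocks attached in at most two dimensions. Without bottlenecks they are sublattice systems in other coordinates, and the same holds locally for smooth systems under the assumptions of Theorem 6. We have not classified the interiors of the blocks or given a polynomial test for arbitrary blocks. A global version of Theorem 6 is also left open.

## Appendix

### Terminology

We regard the rows of $(A|B)$ as a family $E$ of linear forms and put $Z=\{t_1,\dots,t_d\}$. The definitions below apply to any finite family $K$ of vectors, any subspace $R$ and any linearly independent sets $Z,Y$. We write $\langle\cdot\rangle$ for the span, and "modulo $Y$" means modulo $\langle Y\rangle$. Elementary matroid facts are as in Oxley (2011). The lemmas are collected at the end.

**Flows and traces.** A *flow* of $K$ modulo $R$ is a vector $q\in\mathbb R^K$ whose boundary $\partial q=\sum_eq_ee$ lies in $R$. The flows form a space $Q(K)$. A *circuit* is a minimal nonempty support of a flow, and the boundary of such a flow is a *trace*. Circuit flows span $Q(K)$. Hence the traces span the *interface* $\langle K\rangle\cap R$, whose dimension is the *width* of $K$.

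**Projections.** A *base* is a subfamily $P$ that is a basis of $\langle K\rangle+R$ modulo $R$. Its *projection* $\pi_P$ maps $\langle K\rangle+R$ onto $R$ along $\langle P\rangle$. Up to scale, the nonzero traces are the nonzero vectors $\pi_Pe$ with $e\in K$. The *range* of a vector $v$ is the set of all $\pi_Pv$.

**Blocks.** A family is *connected* if any two members lie in a common circuit. The maximal connected subfamilies are the *blocks*. They partition $K$, and their spans form a direct sum modulo $R$. A subfamily is a union of blocks exactly when every flow restricts to a flow on it. A vector *touches* a block if its component in that summand is nonzero.

**Frames and nodes.** Put $\operatorname{ax}(Y)=\{\lambda y:\lambda\ge0,\ y\in Y\}$. A *lattice vector* over $Y$ is a difference of two points of $\operatorname{ax}(Y)$. The pair $(K,Z)$ is *admissible* if all traces modulo $Z$ are lattice vectors; for $(E,Z)$ this is Definition 1. A *frame* for $(K,Z)$ is an independent set $Y$ with $Z\subseteq Y\subseteq\langle K\cup Z\rangle$ such that $(K,Y)$ is admissible. A *node* of $(K,Z)$ is a vector whose range modulo $Z$ lies in $\operatorname{ax}(Z)$.

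A family of lattice vectors over $Y$ defines a graph on $Y$, in which the members with two nonzero coordinates are the edges.

**Bottlenecks.** For $F\subseteq K$ put $R_F=\langle(K\setminus F)\cup Z\rangle$. Call $F$ a *$k$-bottleneck* if $R_F\ne\langle K\cup Z\rangle$ and $\dim(\langle F\rangle\cap R_F)\le k$. Definition 2 is the case $k=2$. Call $(K,Z)$ *linked* if it has no 1-bottleneck.

We use five elementary facts.

**(A1)** The set $\operatorname{ax}(Y)$ contains no nondegenerate parallelogram, and any three distinct collinear points in it lie on one axis.

**(A2)** On a subset of $\operatorname{ax}(Y)$ with at least two points, every constant coordinate is zero.

**(A3)** Let $Z\subseteq Y$, and let $L$ be spanned by lattice vectors, with $L\cap\langle Z\rangle=0$. Then $\langle Y\rangle/L$ has a basis $\bar Y\supseteq Z$ such that $\operatorname{ax}(Y)$ maps onto $\operatorname{ax}(\bar Y)$. Indeed, a nonzero generator is a multiple of $y-m$ with $y\notin Z$ and $m\in\operatorname{ax}(Y\setminus\{y\})$. Substitute $m$ for $y$ and repeat.

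**(A4)** A plane containing three pairwise nonparallel lattice vectors is either a coordinate plane or $\langle m_1-m_3,m_2-m_3\rangle$, with nonzero $m_i\in\operatorname{ax}(Y)$ on different axes. This holds because each coordinate that occurs must occur in two of the three vectors.

**(A5)** If $Z\subseteq R$, a block modulo $R$ that is not contained in $R$ and has width at most $k$ is a $k$-bottleneck.

### Proof for Theorem 3

The main step is the following. Its choice of a maximal connected subfamily is modeled on the nonseparating-path argument of Tutte (1963).

**Proposition 1** *If $(E,Z)$ is admissible and some block has width at least three, then there is a node outside $\langle Z\rangle$.*

*Proof.* We use induction on $|E|$, for all $Z$ at once. A node of a block is a node of the whole family, so assume that $E$ is connected.

**Step 1: a connected subfamily that avoids one parameter.** By Lemma 2(a) there is a connected $F\subseteq E$ with $\dim Q(F)=3$ and $\partial$ injective on $Q(F)$. Its coordinate functionals include four, any three of which are independent. Otherwise all but one of their directions would lie in a plane, contrary to connectedness.

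Scale these four so that $q_1+\dots+q_4=0$. Then $\partial q=\sum_iq_iw_i$ for affinely independent $w_i\in\langle Z\rangle$. The flows on which two of the $q_i$ vanish form a line, and so are circuit flows. Hence every $w_i-w_j$ is a lattice vector.

We claim that in some coordinate exactly three of the $w_i$ agree. Otherwise each nonconstant coordinate has $w_i>w_j$ for at least four ordered pairs $(i,j)$, with equality only if it splits the points two and two. There are at least three nonconstant coordinates, and each of the twelve ordered pairs occurs at most once. So three such splits cover all twelve pairs. But each split covers zero or two of the three pairs $(1,j)$, a contradiction.

Thus, after relabeling, the coefficient of some $z_1\in Z$ in $\partial q$ is a nonzero multiple of $q_4$. Put $Z_0=Z\setminus\{z_1\}$. The support of the plane $q_4=0$ is connected, because $q_1,q_2,q_3$ are pairwise nonparallel on it. It has width two, and its interface lies in $\langle Z_0\rangle$.

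Extend this support to a maximal connected $K\subseteq E$ whose interface lies in $\langle Z_0\rangle$. Then $K\ne E$ and $z_1\notin H:=\langle K\cup Z_0\rangle$.

**Step 2: the remaining rows give nodes of $K$.** Call the blocks of $E\setminus K$ modulo $H+\langle z_1\rangle$ the *outer blocks*. Each has a trace outside $\langle Z\rangle$, since otherwise it would be a union of blocks of $E$ modulo $Z$.

Let $C$ be a circuit of an outer block with trace $\tau\notin\langle Z\rangle$, and let $P$ be any base of $K$ modulo $Z$. Modulo $Z$, the family $P\cup C$ has exactly one circuit. It contains $C$, meets $P$ and has trace $\pi_P\tau$. So $K\cup C$ is connected.

If $\tau\in H$, the interface of $K\cup C$ lies in $H\cap\langle Z\rangle=\langle Z_0\rangle$, contrary to maximality. We may therefore scale $\tau=v-z_1$ with $v\in H\setminus\langle Z_0\rangle$. Since $\pi_Pv-z_1$ is a lattice vector for every $P$, the vector $v$ is a node of $(K,Z_0)$.

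**Step 3: locating these nodes.** Repeated use of Lemma 4(c), starting from $H$, gives a subspace $R$ with $Z_0\subseteq R\subseteq H$ and two properties. The blocks of $K$ modulo $R$, which we call *pieces*, have width at most one, and their traces form a linked family.

No piece has its interface inside $\langle Z_0\rangle$. Such a piece would be a union of blocks modulo $Z_0$, hence all of $K$, whose width is at least two. So the interface of each piece $F$ is spanned by a vector $g_F\notin\langle Z_0\rangle$.

Let $G$ be the family of the $g_F$. Then $|G|<|E|$, and $(G,Z_0)$ is admissible by Lemma 4(b). Let $Y_0$ be a maximal frame for it. By Lemma 4(a), $(K,Y_0)$ is admissible. By Lemmas 4(b) and 8, every node of $(K,Z_0)$ has its range modulo $R$ in $\operatorname{ax}(Y_0)$.

Define *cells* $(K_\alpha,N_\alpha)$ of two kinds.

- For $u\in Y_0\setminus Z_0$, take the union of the pieces with $g_F\in\langle u\rangle$, possibly empty, and $N_\alpha=\{u\}$.
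- For a piece $F$ whose $g_F$ is a lattice vector over $Y_0$ with two nonzero coordinates, take $F$ and the support of $g_F$.

The $K_\alpha$ are disjoint, and no $N_\alpha$ is contained in $Z_0$. Every node $v\notin\langle Z_0\rangle$ of $(K,Z_0)$ lies in some $\langle K_\alpha\cup N_\alpha\rangle$. If $v\in R$, this holds because $v\in\operatorname{ax}(Y_0)$; otherwise it follows from Lemma 6. Step 2 provides such a node. Hence $Y:=Y_0\cup\{z_1\}$ is strictly larger than $Z$.

**Step 4: each outer block belongs to one cell.** Put

$$L_\alpha=\langle K_\alpha\cup N_\alpha\cup\{z_1\}\rangle,\qquad L'_\alpha=\langle(K\setminus K_\alpha)\cup Y\rangle.$$

The pieces are independent modulo $R$, so $L_\alpha\cap L'_\alpha=\langle N_\alpha\cup\{z_1\}\rangle$. Also, $L'_\alpha$ contains $\langle Z\rangle$ and every $L_\beta$ with $\beta\ne\alpha$.

Let $D$ be an outer block. Each of its traces lies in $\langle Z\rangle$ or in some $L_\alpha$. Suppose first that a trace lies in $L_\alpha\setminus\langle Y\rangle$. Lemma 2(b), applied to $L_\alpha$ and $L'_\alpha$, puts all traces of $D$ in $L_\alpha$.

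Otherwise every trace outside $\langle Z\rangle$ is a multiple of some $\gamma u-z_1$ with $\gamma>0$ and $u\in Y_0\setminus Z_0$. Fix one such $u$. Lemma 2(b), applied to $\langle u,z_1\rangle$ and $\langle Y\setminus\{u\}\rangle$, again puts all traces of $D$ in one $L_\alpha$. In either case assign $D$ to that cell.

Let $E_\alpha$ consist of $K_\alpha$ and the outer blocks assigned to it. For any flow of $E$ modulo $Y$, the boundary of its restriction to $E_\alpha$ lies in both $L_\alpha$ and $L'_\alpha$. So $E_\alpha$ is a union of blocks modulo $Y$, with interface in $\langle N_\alpha\cup\{z_1\}\rangle$.

**Step 5: $Y$ is a frame.** A circuit modulo $Y$ lies in $K$ or in one $E_\alpha$. Those in $K$ have lattice traces by Step 3. Let $C\subseteq E_\alpha$ be a circuit with trace $\tau\ne0$.

By Lemma 3, some base $P$ of $G$ modulo $Z_0$ has a projection $\pi$ that is injective on $\langle N_\alpha\rangle$. Extend it by $\pi z_1=z_1$. By Lemma 1(a), $\pi$ sends the members of $N_\alpha\cup\{z_1\}$ to positive multiples of distinct members of $Z$.

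Let $K'$ be the union of the pieces with $g_F\in P$. It is disjoint from $E_\alpha$, and $\langle K'\rangle\cap R=\langle P\rangle$. A flow of $K'\cup C$ modulo $Z$ has boundary $\lambda\tau$ on $C$ and boundary in $\langle P\rangle$ on $K'$. Thus the interface of $K'\cup C$ modulo $Z$ is $\langle\pi\tau\rangle$. So $\pi\tau$ is a trace of $(E,Z)$, and hence a lattice vector. It follows that $\tau$ is a lattice vector.

Therefore $Y$ is a frame, and Lemma 1(a) gives the required node. Q.E.D.

We now prove the theorem. If (2) satisfies condition 1, every circuit modulo the coordinates of $s$ lies in one group of rows. These coordinates therefore form a frame, and Lemma 1(a) gives admissibility.

Conversely, let $Y$ be a maximal frame for $(E,Z)$. By Lemma 1(b) and Proposition 1, all blocks modulo $Y$ have width at most two. Let $u$ list $Y\setminus Z$, and let $w_j$ list a base of block $j$. Together with $t$, these forms are a basis of all linear forms, and they give (2). Condition 1 holds because $Y$ is a frame. The rows of $B_j$ lie in the interface of block $j$, so condition 2 follows from Lemma 2(a) and (A4). Q.E.D.

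### Proof for Corollary 1

Write $r^Tx=\ell(s)+\sum_jr_j^Tw_j$ and put $\varphi_j(s)=\max\{r_j^Tw_j:A_jw_j+B_js\le c_j\}$. Each $\varphi_j$ is finite at some point, and hence on its whole domain. It is concave, and it is supermodular by Theorem 2. Apply Theorem 1 on the intersection of the domains. Q.E.D.

### Proof for Theorem 4

Sufficiency follows from Lemma 1(a). For necessity, take a maximal frame $Y$. Its blocks have width at most two, so (A5) gives $E\subseteq\langle Y\rangle$. Each row is then its own trace, and so is a lattice vector.

The members of any other such basis are nodes by Lemma 1(a). They lie in $\operatorname{ax}(Y)$ by Lemma 7, which proves uniqueness. Q.E.D.

### Proof for Theorem 5

We maintain a subspace $R\supseteq Z$ modulo which all blocks of $E$ have width at most two. Initially $R$ is the whole space.

Compute a sample $G_0$ as defined before Lemma 4. The proof of Lemma 2(a) does this in polynomial time, by trying each coordinate at each step. Then run matroid intersection, as in Lemma 3, on the span of each set of at most three members of $G_0$. If $G_0$ has a 2-bottleneck, one of these runs fails and returns a 2-bottleneck, and Lemma 4(c) reduces $R$. After at most $n$ reductions, $G_0$ has no 2-bottleneck.

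Suppose $(E,Z)$ is admissible. The family of all traces modulo $R$ is admissible by Lemma 4(b), and it has no 2-bottleneck by Lemma 3. By Theorem 4 it consists of lattice vectors over a basis $Y\supseteq Z$ of $R$. Thus $Y$ is a frame for $(E,Z)$.

We recover $Y$ from $G_0$. Suppose that $Y'$, with $Z\subseteq Y'\subsetneq Y$, is known up to positive scaling. By (A5), some block of $G_0$ modulo $Y'$ has width at least three. By deleting members and passing to blocks, find a minimal connected subfamily $T$ whose interface involves at least three coordinates of $Y'$.

In the graph of $T$, the vertices outside $Y'$ are connected and have at least three neighbors in $Y'$. So $T$ contains paths $P_1,P_2,P_3$ from some $y\notin Y'$ to distinct $y_1,y_2,y_3\in Y'$ that share only $y$. By minimality, $T$ is their union. Its three circuits are the pairwise unions of the paths, so the paths and their ends can be read off. The unique vector in

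$$(y_1+\langle P_1\rangle)\cap\langle P_2\cup\{y_2\}\rangle$$

is a positive multiple of $y$. Add it to $Y'$ and repeat.

On an arbitrary input, reject if this procedure fails to produce a basis of $R$. Otherwise return the corresponding form (2). If the input is admissible, we have shown that its blocks are. The converse is Lemma 1(a).

A block with nonempty $w_j$ is a bottleneck that encloses at least $\dim w_j$ variables. So Definition 1 requires at most $m^\kappa$ submatrices for each block. Q.E.D.

### Proof for Theorem 6

**S3 implies S1**, because the projection of a sublattice is a sublattice.

**S1 implies S2.** Suppose that, at some point of $\Omega$, the matrix $A_P$ is invertible and $\pi_P(dh_e)$ has nonzero coefficients of the same sign on $dt_1$ and $dt_2$. This persists on an open set, on which $(h_P,h_e)$ is a submersion. By Sard's theorem, that set contains a point $p$ whose image is a regular value of $(h_P,h_e)$ on all of $\Omega$.

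The level set through $p$ is a set $\mathcal S_{b,c}$ and a manifold of dimension $d-1$. Its projection $\Sigma$ therefore has measure zero.

Near $p$, solve the equations indexed by $P$ for $x$. This shows that $\Sigma$ contains a hypersurface $\eta(t)=0$ with $\partial_1\eta,\partial_2\eta>0$. Every nearby $t$ with $\eta(t)>0$ is the join of two points of this hypersurface, obtained by lowering $t_1$ and by lowering $t_2$. So the sublattice $\Sigma$ contains an open set, a contradiction.

**S2 implies S3.** By Lemma 3 and compactness of the Grassmannians, there is no bottleneck near $p_0$. Theorem 4 gives bases $Y(p)$ of unit covectors, containing the $dt_i$, over which all $dh_e(p)$ are lattice vectors.

*Continuity at $p_0$.* Let $p_k\to p_0$, and pass to a subsequence along which the members of $Y(p_k)$ converge. Every base at $p_0$ remains a base nearby, so the limits are nodes at $p_0$. By Lemma 7 they belong to $Y(p_0)$.

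Suppose that two members $y_k,y'_k$ have the same limit $y$. We may assume that the planes $\langle y_k,y_k'\rangle$ converge. By Lemma 3, choose a base whose projection at $p_0$ is injective on the limit plane. For large $k$, it projects $y_k$ and $y'_k$ onto different axes. Yet both images tend to the same nonzero vector, which is impossible.

So the bases can be labeled with $Y(p)\to Y(p_0)$ as $p\to p_0$. In particular, a row that is an edge at $p_0$ joins the corresponding vertices at all nearby points.

*Integrability.* Fix $y\in Y(p_0)\setminus Z$. If at most two other vertices separated $y$ from $Z$, the rows meeting its component would form a bottleneck. By Menger's theorem, there are three paths from $y$ to distinct members of $Z$ that share only $y$.

Let $I_k(p)$ be spanned by the differentials of the rows on path $k$ and of the parameter at its end. These differentials are independent, and $I_k(p)$ is also the span of the vertices of that path. Hence $I_1(p)\cap I_2(p)=\langle y(p)\rangle$ is a smooth line field. Choose a smooth positive multiple $\omega_y$ of $y(p)$. The forms $\omega_y$ and $dt_i$ together are a smooth basis of 1-forms.

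Since $\omega_y$ lies in $I_k$, which is spanned by exact forms, $d\omega_y$ lies in the ideal generated by $I_k$. Expand $d\omega_y$ in wedge products of two basis forms. Each product with a nonzero coefficient must contain a vertex of each of the three paths, and so must contain $\omega_y$. Thus $\omega_y\wedge d\omega_y=0$.

By the Frobenius theorem, locally $\omega_y=\mu_y\,du_y$ with $\mu_y>0$. Then $s=(u,t)$ is a coordinate system in which every $dh_e$ is a nonzero lattice vector at every point near $p_0$.

*Sublattices.* Fix $e$. After relabeling, and changing the sign of $h_e$ if necessary, $\partial h_e/\partial s_1>0$ near $p_0$. On a sufficiently small box, each attained level of $h_e$ is given by $s_1=\psi(s_2,s_3,\dots)$, with $\psi$ defined on the whole projected box. The partial derivatives of $\psi$ are nonnegative, and at most one is nonzero at any point.

Where $\partial_j\psi>0$, we have $\partial_k\partial_j\psi=\partial_j\partial_k\psi=0$ for $k\ne j$. By continuity, $\partial_j\psi$ is constant along every line in direction $k$, so it depends only on $s_j$. If two partial derivatives were each somewhere positive, they would therefore be positive at a common point. Hence $\psi$ is a nondecreasing function of one coordinate $s_j$.

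The sets $\{s_1\le\psi(s_j)\}$ and $\{s_1\ge\psi(s_j)\}$ are sublattices of the box. Taking intersections proves S3. Q.E.D.

### Proof for Corollary 2

The conditions make (3) a lattice-matrix in $(u,y)$, so they are sufficient.

Conversely, take the basis $Y$ from Theorem 4. For $i\in J$, let $X$ be the set of members of $Y\setminus Z$ that involve $y_i$ when written in the coordinates $(v,y)$. Only one row involves $y_i$. Every other row that meets $X$ is therefore an edge with both ends in $X\cup\{y_i\}$. So $X$ has at most two neighbors, and the rows meeting it form a bottleneck unless $X=\emptyset$.

Thus $u=Mv$. The two conditions now say that the rows of (3) are lattice vectors. Q.E.D.

### Lemmas

**Lemma 1** *(a) If $(K,Z)$ has a frame $Y$, then it is admissible and every member of $Y$ is a node. (b) If $(K,Z)$ is admissible and $v\notin\langle Z\rangle$ is a node, then $Z\cup\{v\}$ is a frame.*

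*Proof.* (a) Let $P$ be a base modulo $Z$. The space $\langle P\rangle\cap\langle Y\rangle$ is spanned by lattice vectors and is a complement of $\langle Z\rangle$ in $\langle Y\rangle$. By (A3), $\pi_P$ maps $\operatorname{ax}(Y)$ into $\operatorname{ax}(Z)$. Choose a base $P'\subseteq P$ modulo $Y$. Then $\pi_Pe=\pi_P\pi_{P'}e$ is a lattice vector for each $e\in K$.

(b) Let $P$ be a base modulo $Z\cup\{v\}$, and write $\pi_Pe=\lambda v+w$ with $w\in\langle Z\rangle$. If $\lambda\ne0$, then $P\cup\{e\}$ is a base modulo $Z$ that projects $v$ to $-w/\lambda$, so $-w/\lambda\in\operatorname{ax}(Z)$. If $\lambda=0$, any base modulo $Z$ that contains $P$ projects $e$ to $w$. In both cases $\lambda v+w$ is a lattice vector. Q.E.D.

The next lemma is in the spirit of Tutte (1958).

**Lemma 2** *Let $F$ be connected modulo $R$.*

*(a) If a linear map on $Q(F)$ has rank at least $j\ge1$, then it is injective on $Q(F')$ for some connected $F'\subseteq F$ with $\dim Q(F')=j$. If $j=2$, then $F'$ has at least three circuits.*

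*(b) If all circuit flows lie in the union of two subspaces, then they all lie in one of them. The same holds for traces.*

*(c) If $v\in\langle F\rangle\setminus R$, the affine hull of its range is the interface of $F$.*

*Proof.* (a) Connectedness means that the coordinate functionals $q_e$ cannot be divided between two complementary nonzero subspaces of $Q^*=Q(F)^*$. Let $W\subseteq Q^*$ be a $j$-dimensional space of functionals that factor through the given map. If $W\ne Q^*$, it suffices to find $q_e\notin W$ whose kernel has connected support. We can then pass to that support and repeat.

Suppose there is none. Each $q_e\notin W$ then has subspaces $U,U'$ of dimension at least two, with $U\cap U'=\langle q_e\rangle$, whose union contains all the functionals. Choose $e,U,U'$ with $\dim U$ least. The functionals in $U\setminus U'$ span $U$, since otherwise their span and $U'$ would be complementary. So one of them, $q_f$, is outside $W$.

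Let $T,T'$ be the subspaces for $q_f$, with $q_e\in T'$. Then $U'=(U'\cap T)\oplus(U'\cap T')$. The functionals are divided between the complementary spaces $U+(U'\cap T')$ and $U'\cap T$. Hence $U'\cap T=0$ and $U'\subseteq T'$. The functionals in $T\setminus T'$ span $T$ and lie in $U$, while $q_e\notin T$. So $T\subsetneq U$, a contradiction.

For $j=2$, connectedness gives three pairwise nonparallel functionals. Their kernels give three circuits.

(b) Otherwise choose, for each subspace, a functional that vanishes on it but not on all circuit flows. The pair has rank two and sends every circuit flow to a coordinate axis. But (a) gives three circuit flows with pairwise nonparallel images. For traces, take preimages under $\partial$.

(c) The range lies in the interface. Suppose a functional $\phi$ has the constant value $\gamma$ on the range. The family $F\cup\{v\}$ is connected, and each of its circuit flows satisfies $q_v=0$ or $\phi(\partial q)=\gamma q_v$. By (b), the second equation holds for all flows. So $\phi$ vanishes on the interface. Q.E.D.

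The following is a form of the linking theorem of Tutte (1965).

**Lemma 3** *The pair $(K,Z)$ has no $k$-bottleneck if and only if, for each subspace $W$ of $V=\langle K\cup Z\rangle$ with $\dim W\le k+1$, some projection modulo $Z$ is injective on $W$.*

*Proof.* If $F$ is a $k$-bottleneck, every base modulo $Z$ contains a base of $F$ modulo $R_F$. So every projection has rank at most $j=\dim(\langle F\rangle\cap R_F)$ on $\langle F\rangle$. No projection is injective on the span of $j+1$ independent members of $F$, and such members exist.

Conversely, we need $\dim V-|Z|$ members of $K$ that are independent both modulo $W$ and modulo $Z$. By the matroid intersection theorem (Edmonds 1970), the largest such family has size

$$\min_{F\subseteq K}\big\{\dim(\langle F\rangle+W)-\dim W+\dim R_F-|Z|\big\}.$$

If this is too small, a minimizer satisfies $\dim((\langle F\rangle+W)\cap R_F)<\dim W$, and so is a $k$-bottleneck. The matroid intersection algorithm finds a minimizer in polynomial time. Q.E.D.

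For the next lemma, let $Z\subseteq R\subseteq\langle K\cup Z\rangle$, and let $G$ contain one trace for each circuit of $K$ modulo $R$. When all blocks have width at most two, a *sample* $G_0\subseteq G$ consists of one nonzero trace of each block of width one and three pairwise nonparallel traces of each block of width two.

**Lemma 4** *(a) The set $G\cup Z$ spans $R$. Every projection of $(K,Z)$ is a projection onto $R$ followed by a projection of $(G,Z)$. In particular, $(G,Z)$ is linked if $(K,Z)$ is.*

*(b) Suppose all blocks have width at most two. Then every nonzero trace of $(G,Z)$ is a trace of $(K,Z)$, and every projection of $(G,Z)$ extends to one of $(K,Z)$. If all widths are at most one, every composite as in (a) is a projection of $(K,Z)$.*

*(c) Suppose all blocks have width at most $k\in\{1,2\}$ and a sample has a $k$-bottleneck. Then all blocks have width at most $k$ modulo some $R'$ with $Z\subseteq R'\subsetneq R$. If $k=1$ and $G$ consists of lattice vectors over a basis $Y\supseteq Z$ of $R$, then $R'$ can be spanned by a subset of $Y$.*

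*Proof.* (a) For a base $P$ modulo $Z$, the space $\langle P\rangle\cap R$ is spanned by members of $G$ and is a complement of $\langle Z\rangle$ in $R$. Also, $P$ contains a base modulo $R$. The last assertion follows from Lemma 3.

(b) Given $G'\subseteq G$, we choose members of each block according to the dimension spanned by its traces in $G'$:

- for dimension zero, any base of the block;
- for dimension one, a base plus one member whose fundamental circuit has the required trace;
- for dimension two, the whole block.

The resulting family $K'$ contains a base modulo $R$ and satisfies $\langle K'\rangle\cap R=\langle G'\rangle$. Take $G'$ to be a circuit or a base modulo $Z$. If all widths are at most one, the whole block may be used for dimension one, so $K'$ can contain any prescribed base modulo $R$.

(c) Let $F$ be the bottleneck of $G_0$. If $F$ splits a triple, move the lone member to the side of the other two, which span it. This enlarges neither $\langle F\rangle$ nor $R_F$. When no triple is split, put $R'=R_F$.

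A flow modulo $R'$ restricts to a flow modulo $R'$ on each old block whose interface lies in $R'$. The span of the other old blocks meets $R'$ inside $\langle F\rangle\cap R'$. So all new blocks have width at most $k$.

In the last case, $R_F=\langle Y'\rangle\oplus R_1$, where $Y'=Y\cap R_F$ and $R_1$ is spanned by the members of $G_0\setminus F$ supported outside $Y'$. Move these members to $F$ and use $R'=\langle Y'\rangle$. The new intersection is the image of the old one under projection along $R_1$, so its dimension is at most one. Q.E.D.

**Lemma 5** *Let $(K,Z)$ be linked, and let $Z\subseteq R\subseteq\langle K\cup Z\rangle$. Let $F$ be a union of blocks modulo $R$ whose interface $W$ is a plane. Then some $P_0\subseteq K\setminus F$ is a basis of $V_0=\langle K\setminus F\rangle+R$ modulo $Z$, and the quotient map $v\mapsto\bar v$ by $\langle P_0\rangle$ has these properties:*

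- *it is injective on $\langle F\rangle$;*
- *the flows and bases of $\bar F$ modulo $Z$ are those of $F$ modulo $R$;*
- *$(\bar F,Z)$ is linked, and nodes of $(K,Z)$ map to nodes of $(\bar F,Z)$.*

*Proof.* By Lemma 3, choose a base $P$ modulo $Z$ with $\langle P\rangle\cap W=0$. Then $P\cap F$ is independent modulo $R$, and so is a base of $F$. A dimension count shows that $P_0=P\setminus F$ is a basis of $V_0$ modulo $Z$.

Since $\langle F\rangle\cap V_0=W$, the first two properties follow. For $F'\subseteq F$, we have $R_{F'}=\langle F\setminus F'\rangle+V_0$. So a 1-bottleneck of $\bar F$ would be one of $K$. Finally, adding $P_0$ to a base of $\bar F$ gives a base of $K$. Q.E.D.

**Lemma 6** *Let $v\notin R$ touch only blocks of width one, and let its range modulo $R$ lie in $\operatorname{ax}(Y)$. Then these blocks have a common interface, spanned by a lattice vector $g$, and $v$ lies in the span of these blocks and the support of $g$. If that support has two members, $v$ touches only one block.*

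*Proof.* By Lemma 2(c), the range is a translate of a Minkowski sum with one summand for each touched block. Each summand has at least two points and lies on the interface of its block. By (A1), the interfaces coincide. A difference $g$ of two points of the range spans them, and by (A2) the range lies in the span of its support. Two summands would give three collinear points, so $g$ would lie on one axis. Q.E.D.

**Lemma 7** *Let $G$ consist of lattice vectors over $Y\supseteq Z$, with $\langle G\cup Z\rangle=\langle Y\rangle$ and $(G,Z)$ linked. Then every node lies in $\operatorname{ax}(Y)$.*

*Proof.* We use induction on $|Y\setminus Z|$, the case $Y=Z$ being immediate. Let $v$ be a node. We first show that

$$v=m_1+m_2-m_3\quad\text{for some }m_1,m_2,m_3\in\operatorname{ax}(Y). \tag{4}$$

Choose $f\in G\setminus\langle Z\rangle$. Let $\sigma$ be the substitution that eliminates a vertex $y\notin Z$ of $f$ by setting $f=0$. It preserves lattice vectors and nodes.

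Lemma 4(c) gives $Y'$, with $Z\subseteq Y'\subseteq Y\setminus\{y\}$, such that the blocks of $\sigma G$ modulo $Y'$ have width at most one and their traces are linked. These traces are lattice vectors by Lemma 1(a). By Lemma 4(b) and induction, every node of $(\sigma G,Z)$ has its range modulo $Y'$ in $\operatorname{ax}(Y')$.

Put $R=\langle Y'\cup\{f\}\rangle$. The blocks of $G$ modulo $R$ correspond to those of $\sigma G$ modulo $Y'$. By (A5), a block not contained in $R$ has width at least two. So its interface is a plane containing $f$, and its image has width one.

The vertices outside $Y'$ that this image meets are connected in its graph, and it has an edge ending in $Y'$. Modulo $Y'$ it therefore spans all these vertices. In particular, different images share no vertex outside $Y'$. If $\sigma y\notin\langle Y'\rangle$, the block whose image meets $\sigma y$, together with the multiples of $f$ in $G$, would be a 1-bottleneck of $G$. Hence $R=\langle Y'\cup\{y\}\rangle$.

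If $v\in R$, then $\sigma v\in\operatorname{ax}(Y')$ and $v-\sigma v\in\langle f\rangle$, which gives (4).

Otherwise let $F$ be the union of the blocks that $v$ touches. By Lemma 6, applied to $\sigma v$, they have a common interface $W$, and $v\in\langle F\rangle+N$, where $N$ is the smallest coordinate subspace containing $W$. By Lemmas 1(a) and 2(a) and (A4), $\dim N\le3$.

Apply Lemma 5 to $F$. Since $f\in V_0$, the family $P_0$ is nonempty. By (A3) and induction, $\bar v=\bar m$ for some $m\in\operatorname{ax}(Y)$. As $m\notin V_0$, its vertex is spanned modulo $R$ by one block of $F$, and Lemma 6 gives $m\in\langle F\rangle+N$. Therefore

$$v-m\in(\langle F\rangle+N)\cap\langle P_0\rangle=N\cap\langle P_0\rangle.$$

This space has dimension at most one, because it meets $W$ trivially. The quotient maps the vertices of $N$ into $\operatorname{ax}(Z)$. So if the space is nonzero, one vertex maps to zero or two map to the same axis, and the space is spanned by a lattice vector. This proves (4).

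Suppose the $m_i$ are nonzero and lie on three different axes. A projection that is injective on $\langle m_1-m_3,m_2-m_3\rangle$ maps $m_3,m_1,v,m_2$ to a nondegenerate parallelogram in $\operatorname{ax}(Z)$, contrary to (A1).

So the support of $v$ has at most two vertices. By Lemma 3, some projection maps them to positive multiples of distinct members of $Z$. Since $v$ is a node, it follows that $v\in\operatorname{ax}(Y)$. Q.E.D.

**Lemma 8** *Let $(K,Z)$ be admissible and linked, and assume Proposition 1 for all families with at most $|K|$ members. If $Y$ is a maximal frame, every node of $(K,Z)$ lies in $\operatorname{ax}(Y)$.*

*Proof.* By Lemma 1(b), $(K,Y)$ has no node outside $\langle Y\rangle$. So its blocks have width at most two. By Lemma 4(a,b), a node of $(K,Z)$ that lies in $\langle Y\rangle$ is a node of the linked family of traces modulo $Y$, and Lemma 7 applies.

It remains to exclude a node $v$ that touches a block $D$ modulo $Y$. By (A5), the interface $W$ of $D$ is a plane. Apply Lemma 5 to $D$, and write $v=v_D+w$ with $v_D\in\langle D\rangle$ and $w\in V_0$. The range $\mathcal R$ of $v_D$ modulo $Y$ affinely spans $W$, and the range of $\bar v$ is

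$$\bar{\mathcal R}+\bar w\subseteq\operatorname{ax}(Z).$$

We show that a translate of $\mathcal R$ lies in $\operatorname{ax}(Y)$. The same translate of $v_D$ is then a node of $(K,Y)$ outside $\langle Y\rangle$, a contradiction.

Let $N$ be the smallest coordinate subspace of $\langle Y\rangle$ containing $W$. By Lemma 1(a), the quotient maps $\operatorname{ax}(Y)$ into $\operatorname{ax}(Z)$.

*Case 1: the quotient is injective on $N$.* By (A2), $\bar{\mathcal R}+\bar w\subseteq\bar N$. Its preimage in $N$ is the required translate.

*Case 2: the quotient is not injective on $N$.* By (A4), $W=\langle m_1-m_3,m_2-m_3\rangle$, and the $\bar m_i$ are noncollinear points on two axes. After relabeling and positive rescaling,

$$\bar m_1=z_1,\qquad\bar m_2=az_1,\qquad\bar m_3=z_2,\qquad a\ge0,\ a\ne1.$$

Every trace of $\bar D$ is a multiple of one of

$$z_1,\qquad z_2-z_1,\qquad z_2-az_1. \tag{5}$$

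By (A2), we may discard the other members of $Z$. Extend $\{z_1,z_2,\bar v\}$ to a maximal frame for $\bar D$. Its blocks have width at most two. Let $G$ be the family of their traces. By Lemma 4, $G$ is linked, its own traces are multiples of (5), and it gives $\bar v$ the same range.

If a base of $G$ projects a vertex to a nonzero multiple of $z_i$, it contains a path from that vertex to $z_i$. All vertices of that path project to nonzero multiples of $z_i$. By Lemma 3, any two vertices are therefore joined to $z_1,z_2$, in some order, by disjoint paths. In particular, the graph remains connected when $z_1$ is removed.

Suppose that a cycle avoiding $z_1$ has linearly independent edges. Join it to $z_1$ and $z_2$ by disjoint paths, each meeting it once. The two routes around the cycle give traces $z_2-\gamma z_1$ for two different positive values of $\gamma$, so $a>0$. The cycle and its path to $z_2$ give the trace $z_2$, so $a=0$. This is a contradiction.

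We can therefore rescale the vertices other than $z_1,z_2$ so that every edge avoiding $z_1$ is a multiple of a difference of two vertices. Every other member involving a vertex $y\ne z_1$ is a multiple of $y-\gamma z_1$ with $\gamma\ge0$. Together with a path from $y$ to $z_2$, it gives the trace $z_2-\gamma z_1$. Hence $\gamma\in\{1,a\}$.

It follows that each rescaled vertex projects only to $z_1$, $az_1$ or $z_2$. Thus

$$\bar{\mathcal R}+\bar w\subseteq\mu\{\bar m_1,\bar m_2,\bar m_3\}\quad\text{for some }\mu>0.$$

The quotient is injective on $W$, so a translate of $\mathcal R$ lies in $\mu\{m_1,m_2,m_3\}\subseteq\operatorname{ax}(Y)$. Q.E.D.
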